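# Minimum description length in sparse networks: optimal compression by overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the global minimum of the description length of a network drawn from a sparse stochastic blockmodel. For average degrees $d$ between a large constant and $\ln N$, it equals the Shannon code length of the network up to an error $Ne^{-cd}$. A single partition therefore compresses as well as the sum over all partitions, even when the planted one is highly uncertain. It follows that the accepted detectability bound for the minimum description length (MDL) criterion does not hold for its minimizer. For two equal blocks and large degree, the threshold in the signal-to-noise ratio is the information-theoretic value $1$, not $4\ln2$. It also follows that the criterion overfits. For detectable modules of small contrast, every minimizer has at least $e^{cd}$ blocks, which is a power of $N$ when $d=\ln N$.

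---

A standard way to find the modules of a network, together with their number, is to choose the partition that gives the shortest description of the data. Building on Rosvall and Bergstrom [1], Peixoto [2] wrote down this description length for the stochastic blockmodel. The criterion has since been refined [3], it is closely related to the integrated classification likelihood [4], and it remains in use [5].

Ref. [2] presents it as a guard against overfitting, with a price. Comparing the planted partition with the trivial one gives a bound $\langle k\rangle>2\ln B/\mathcal I$, below which the structure is taken to be discarded. Here $\mathcal I$ is the information that an edge carries about the blocks. For few blocks this bound lies above the detectability threshold [6,7]. The argument evaluates the description length at two partitions, however, while the criterion minimizes it over all of them.

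We know of no earlier determination of that minimum when the planted partition is uncertain. Consistency theorems for the number of blocks concern diverging degrees at fixed contrast [8–11]. In particular, Cerqueira and Leonardi [10] allow arbitrarily slow divergence, but they sum the likelihood over partitions. Universal graph compressors attain the leading order of the entropy [12], or the entropy associated with the local limit [13]. Neither benchmark is sensitive to modules of equal expected degree.

Here we compute the minimum. We find that MDL compresses optimally, detects modules down to the information-theoretic threshold at large degree, and selects far too many blocks.

*The model —* Each of $N$ nodes independently receives a label $\sigma_i\in\{1,\dots,B_0\}$ with law $\pi$. Given the labels, nodes $i\ne j$ are joined independently with probability $dW(\sigma_i,\sigma_j)/N$. The matrix $W$ is symmetric and $\pi^{\mathsf T}W\pi=1$, so that $d=\langle k\rangle$. We fix $K\ge2$ and assume

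$$
\pi_r\ge 1/K,\qquad 1/K\le W\le K,\qquad d_0\le d\le\ln N. \tag{1}
$$

All parameters may depend on $N$. We write $P$ for the law of the graph $G$ alone, and $D$ for its Kullback–Leibler divergence from the Erdős–Rényi law $G(N,d/N)$. "With high probability" refers to $N\to\infty$.

Let $b$ partition the nodes into $B$ nonempty numbered blocks, of sizes $n_r$. Let $e_{rs}$ be the edge counts between blocks, doubled when $r=s$, and let $E$ be the number of edges. The description length of Ref. [2] is

$$
\Sigma(b)=E-\frac12\sum_{rs}e_{rs}\ln\frac{e_{rs}}{n_rn_s}+\mathcal L(b,e), \tag{2}
$$

with the model cost

$$
\mathcal L=E\,h\!\left(\frac{B(B+1)}{2E}\right)+N\ln B,\qquad h(x)=(1+x)\ln(1+x)-x\ln x. \tag{3}
$$

Our results hold for every model cost with the following properties for $E\le N^2$.

- **(L1)** It is unchanged by renumbering the nodes or the blocks.
- **(L2)** For each $E$, the sum of $e^{-\mathcal L(b,e)}$ over all $b$, and all matrices $e$ with $E$ edges, is at most $N$.
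- **(L3)** $\mathcal L(b,e)\le N\ln B+10B^2\ln N$.

The cost (3) has these properties, since its two terms bound the logarithms of the numbers of matrices and of partitions. They persist if $N\ln B$ is replaced by the later choice [3], which first encodes the block sizes and then the partition given the sizes.

We write $\Sigma_{\min}$ for the minimum of (2) over all $B$ and $b$, and $\Sigma_1$ for its value at $B=1$.

*The minimum of the description length —* No code does appreciably better than $-\ln P(G)$. Encoding the planted partition along with the graph costs an extra $-\ln P(\sigma\mid G)$. Its mean is the posterior entropy $H(\sigma\mid G)$, which is of order $N$ near the detectability threshold. Our main result is that the minimizer avoids this cost.

**Theorem 1.** *For every $K$ there are $c,d_0>0$ such that, under (1), with high probability*

$$
|\Sigma_{\min}+\ln P(G)|\le Ne^{-cd},\qquad |\Sigma_1-\Sigma_{\min}-D|\le Ne^{-cd}. \tag{4}
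$$

Complete proofs are in the Supplemental Material. The mechanism is as follows. Divide each block into $q$ sub-blocks, with $q$ exponential in $d$, and prescribe a pseudorandom modulation of the edge densities between sub-blocks. The network was generated without this modulation, but some assignments of nodes to sub-blocks fit it by chance.

Each of the roughly $e^{H(\sigma|G)}$ plausible coarse partitions has $q^N$ refinements. We show that the best of all these candidates gains about $N\ln q+H(\sigma\mid G)$ in log-likelihood. This pays for the sub-blocks and also repays the posterior entropy. The spurious blocks thus do the work of bits-back coding [14] inside an ordinary two-part code.

The construction draws on the random energy model [15] and on quiet planting [16]. We use a second moment with a truncation of nearby solutions, as in graph coloring [17], followed by Frieze's concentration argument [18]. The additional difficulty is that the candidates are weighted by the posterior, which depends on the same edges. We handle it through the approximately low rank of the gradient of the log-posterior, an idea related to nonlinear large deviations [19].

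*MDL threshold of detectability —* We now consider modules of equal expected degree and small contrast:

$$
\begin{gathered}
W=1+\lambda M,\qquad |M_{rs}|\le1,\qquad M\pi=0,\qquad 0<\lambda\le\lambda_0,\\
\gamma:=d\lambda^2\ge1,\qquad D\ge\kappa\gamma N .
\end{gathered} \tag{5}
$$

Here $\gamma$ is the signal-to-noise ratio. One always has $D=O(\gamma N)$, so the last condition asks that some fixed fraction $\kappa$ of the signal be visible in $G$. It is a quantitative form of information-theoretic detectability; see [20] for the relation between linear growth of $D$ and weak recovery.

For a partition $b$, let $p_r$ be the empirical distribution of the planted labels in its block $r$, and put

$$
\nu(b)=\sum_r\frac{n_r}{N}\,\|p_r-\pi\|_1 .
$$

A partition into $o(N)$ blocks chosen independently of $\sigma$ has $\nu\to0$.

**Theorem 2.** *For every $K$ and $\kappa>0$ there are $\nu_0,\lambda_0,d_0>0$ such that, under (1) and (5), with high probability every minimizer $\hat b$ of $\Sigma$ has $O(N/\ln N)$ blocks and satisfies $\nu(\hat b)\ge\nu_0$.*

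*The selected value of $B$ —* Only partitions with many blocks can reach the value (4).

**Theorem 3.** *For every $K$ and $\kappa>0$ there are $c,\lambda_0,d_0>0$ such that, under (1) and (5), with high probability every minimizer of $\Sigma$ has at least $e^{cd}$ blocks.*

The planted number of blocks is at most $K$. The contrast $\lambda$ may be held fixed as $d$ grows, so the theorem includes networks in which all but a vanishing fraction of the nodes can be classified correctly. At fixed contrast and diverging degree, the summed likelihood selects the correct number of blocks [10], whereas the number selected by (2) diverges.

*Two equal blocks —* Let the edge probabilities be $d(1\pm\lambda)/N$. For large $d$ the planted partition saves $(\gamma/4-\ln2)N$ relative to $\Sigma_1$, to leading order. The bound of Ref. [2] therefore reads $\gamma>4\ln2$. With $\xi$ a standard normal variable, define

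$$
\Phi(\gamma)=\max_{z\ge0}\Big\{\mathbb E\ln\cosh(z+\sqrt z\,\xi)-\frac z2-\frac{z^2}{4\gamma}\Big\}.
$$

This function is positive exactly when $\gamma>1$ [21].

**Corollary 4.** *Consider two equal blocks with $d\le\ln N$.*

*(a) If $d\to\infty$ and $d\lambda^2\to\gamma\in(0,\infty)$, then $(\Sigma_1-\Sigma_{\min})/N\to\Phi(\gamma)$ in probability.*

*(b) For every $\gamma_0>1$ there are $d_0,\lambda_0>0$ such that the conclusions of Theorems 2 and 3 hold whenever $d\ge d_0$ and $\gamma_0\le d\lambda^2\le\lambda_0^2d$.*

Below $\gamma=1$, no method recovers the two blocks better than chance [7,21].

*Algorithms and scope —* The theorems concern the exact minimizer of the traditional description length. We do not treat the degree-corrected entropy, and we have not optimized the constants. The proof gives no efficient way to find the optimal partitions. We expect local Monte Carlo moves to miss them, which would reconcile our results with the simulations of Ref. [2], but we have not proved this.

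In summary, the minimum description length of a sparse blockmodel network is its information content, up to an error per node that is exponentially small in the degree. At large degree the criterion loses no detectable structure of the kind (5), but the number of blocks it selects is not the number of planted modules.

---

# Supplemental Material

Constants $c,C>0$ and implied constants depend only on $K$, and from Sec. III onward also on $\kappa$. We take $d_0$ and $N$ large. Since $d\le\ln N$, we always have $N^{-c}\le e^{-cd}$. An event is *overwhelming* if it fails with probability $O(e^{-\sqrt N})$. Products and quotients of $N\times N$ matrices are entrywise.

## I. POISSON FORM OF THE DESCRIPTION LENGTH

For a nonnegative $N\times N$ matrix $R$, let $\mathbb P_R$ be the law of independent Poisson variables $A_{ij}$ with means $dR_{ij}/2N$, one for each ordered pair. Forgetting directions gives a multigraph with $E=\sum A_{ij}$ edges. Put

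$$
[\![\Delta]\!]=\frac d{2N}\sum_{ij}\Delta_{ij},\qquad
Z_R=\frac{d\mathbb P_R}{d\mathbb P_1}=e^{-[\![R-1]\!]}\prod_{ij}R_{ij}^{A_{ij}} .
$$

We will repeatedly use the tilting identity

$$
\mathbb E_R\Big[g(A)\prod_{ij}f_{ij}^{A_{ij}}\Big]=e^{[\![R(f-1)]\!]}\,\mathbb E_{Rf}\,g(A). \tag{S1}
$$

For a labeling $x$ and a function $V$ of two labels, $V^x$ denotes the matrix with entries $V(x_i,x_j)$. Let $\mathbb P$ be the law under which $\sigma\sim\pi^{\otimes N}$ and $A\sim\mathbb P_{W^\sigma}$. The density of $A$ relative to $\mathbb P_1$ is then

$$
Z=\sum_\sigma\pi^{\otimes N}(\sigma)Z_{W^\sigma}.
$$

For a partition $b$ with edge counts $e$, the maximum of $Z_{V^b}$ over symmetric $V$ is attained at the matrix

$$
R(b,e)_{ij}=\frac{N e_{b_ib_j}}{d\,n_{b_i}n_{b_j}} .
$$

Substitution in (2) gives $\Sigma(b)=\Sigma_0-\Gamma(b)$, where

$$
\Gamma(b)=\ln Z_{R(b,e)}-\mathcal L(b,e),\qquad \Sigma_0=\frac{dN}2-E\ln\frac dN .
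$$

Minimizing $\Sigma$ is thus the same as maximizing $\Gamma$.

Given $\sigma$, a simple graph has Poisson probability $e^{-\Sigma_0}Z_{W^\sigma}$. If $E\le KdN$, its probability in the original model differs from this by a factor $e^{O(d^2)}$. The event $E\le KdN$ is overwhelming in both models. Hence an overwhelming event for $\sigma$ and the undirected Poisson graph fails with probability $O(e^{-\sqrt N/2})$ in the original model. We may therefore work under $\mathbb P$.

**Lemma 1.** *Let $x$ have independent coordinates, and let $A\sim\mathbb P_{V^x}$ with $V\le2K$. Suppose that $F(x,A)$ changes by $O(1)$ when an edge is added, and that $\mathbb E[F\mid x]$ changes by $O(d)$ when one label is changed. Then, for $0<t\le1$,*

$$
\Pr(|F-\mathbb EF|\ge tN)\le Ce^{-ct^2N/d^2}.
$$

*If $F$ depends on $A$ alone, the second hypothesis follows from the first.*

*Proof.* Given $x$ and $E$, the edges are independent, so McDiarmid's inequality applies to them. The conditional mean is $O(1)$-Lipschitz in $E$, which is Poisson with mean at most $KdN$. This gives concentration around $\mathbb E[F\mid x]$. Now apply McDiarmid's inequality to $x$. For the last claim, changing one label changes the Poisson means by $O(d)$ in total, so the two graphs can be coupled to differ by $O(d)$ edges on average. ∎

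The lemma applies to $E$. It also applies to $\ln Z$, which changes by at most $\ln K$ per edge. In the original model, the log-likelihood ratio against $G(N,d/N)$ is always $O(N^2)$, and it equals $\ln Z+O(d^2)$ when $E\le KdN$. It follows that $D=\mathbb E\ln Z+O(N^{0.9})$. Overwhelmingly, then,

$$
\ln Z=D+O(N^{0.9}),\qquad \Sigma_1=\Sigma_0+O(N^{0.9}). \tag{S2}
$$

Also $-\ln P(G)=\Sigma_0-\ln Z+O(d^2)$ for simple graphs with $E\le KdN$. So Theorem 1 amounts to the statement $|\max_b\Gamma(b)-\ln Z|\le Ne^{-cd}$. One half of it is the standard no-hypercompression inequality [22].

**Lemma 2.** *Overwhelmingly, every partition $b$, with any number $B$ of blocks, satisfies $\Gamma(b)+\ln B!\le\ln Z+2\sqrt N$.*

*Proof.* Let $Y=\sum_{b,e}e^{-\mathcal L(b,e)}Z_{R(b,e)}$, summed over all partitions and all matrices with at most $N^2$ edges. By (L2), $\mathbb E[Y/Z]=\mathbb E_1Y\le N^4$. By (L1), $Y\ge B!\,e^{\Gamma(b)}$ whenever $E\le N^2$. Apply Markov's inequality. ∎

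The other half is proved in the next section.

**Proposition 3.** *Overwhelmingly, $\max_b\Gamma(b)\ge\ln Z-Ne^{-cd}$.*

## II. A PARTITION THAT ATTAINS THE BOUND

Set

$$
m_0=\frac1{10K^2},\qquad t=\frac{m_0}{16},\qquad Q=\lceil e^{\alpha d}\rceil,\qquad \varepsilon=Q^{-\beta}.
$$

The constants $\alpha,\beta\in(0,1/10)$ are chosen small in terms of $K$, and $d_0$ is chosen after them.

Split planted block $r$ into $\lceil\pi_rQ\rceil$ equally likely *fine labels*. The set $X$ of fine labels has at most $Q+K$ elements, with probabilities $\omega(a)\in[1/2Q,1/Q]$. We write $\omega(x)=\prod_i\omega(x_i)$. We regard $W$ as a function of two fine labels that depends only on the underlying *coarse* labels.

Call $x\in X^N$ *balanced* if it uses no label more than $2N/Q$ times. A sample from $\omega$ is overwhelmingly balanced. For two labelings $x,y$, let $I=I(x,y)=\{i:x_i=y_i\}$.

### A. A pseudorandom pattern

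Call a matrix $\Delta$ *flat* if $|\sum_{ij}f_ig_j\Delta_{ij}|\le Q^{-1/3}N^2$ for all $f,g\in[0,1]^N$.

**Lemma 4.** *There is a symmetric $J:X\times X\to\{\pm1\}$ such that, for all balanced $x$ and $y$, the matrices $J^x$ and $J^xJ^y(1-\mathbf 1_{I\times I})$ are flat.*

*Proof.* Choose the signs independently and uniformly, subject to symmetry. Let $\phi,\psi$ be injective partial maps from $X$ to $X$, where $\phi$ has no fixed point. Consider

$$
\sum_{a\in\operatorname{dom}\phi}\ \sum_{a'\in\operatorname{dom}\psi}J(a,a')J(\phi a,\psi a').
$$

A term has nonzero mean only if $a'=\phi a$, so the mean of the sum lies in $[0,|X|]$. Each sign occurs in at most four terms. By McDiarmid's inequality, the sum exceeds $Q^{8/5}$ in absolute value with probability at most $2e^{-cQ^{6/5}}$. The same bound holds for the sum of $J$ over any product of two subsets of $X$. There are $e^{O(Q\ln Q)}$ sums in all, so some $J$ keeps all of them below $Q^{8/5}$.

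Given $f\in[0,1]^N$, define

$$
F(a,a')=\frac Q{2N}\sum_{i:\,x_i=a,\ y_i=a'}f_i .
$$

Because $x$ and $y$ are balanced, $F$ is doubly substochastic. It is therefore a convex combination of partial permutation matrices. If $f$ vanishes on $I$, these matrices have zero diagonal. Decomposing $g$ in the same way, we obtain for such $f$

$$
\Big|\sum_{ij}f_ig_jJ^x_{ij}J^y_{ij}\Big|\le(2N/Q)^2Q^{8/5}=4Q^{-2/5}N^2 .
$$

By symmetry, the same holds if instead $g$ vanishes on $I$. The complement of $I\times I$ is a disjoint union of two rectangles, one of each kind, which proves the second claim. The first follows in the same way from the sums over products of subsets. ∎

Fix this $J$, and let $x,y$ be balanced. Call a matrix *negligible* if it is a sum of $O(1)$ terms of the following form: one of

$$
J^x,\qquad J^y,\qquad J^xJ^y(1-\mathbf 1_{I\times I}),
$$

multiplied by a matrix with $O(1)$ entries that is constant on each of $O(1)$ rectangles. Bounded functions of the coarse labels of $i,j$ under $x$ and $y$, and of the membership of $i,j$ in $I$, are such multipliers. Terms involving only $J^x$ do not require $y$ to be balanced.

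**Lemma 5.** *Let $\bar W$ be the average of $W^\sigma$ under any probability distribution on coarse labelings $\sigma$. For negligible $\Delta$, both $|[\![\Delta]\!]|$ and $|[\![\Delta/\bar W]\!]|$ are at most $CdQ^{-c}N$.*

*Proof.* The first bound follows from flatness. For the second, expand

$$
\frac1{\bar W}=\frac1K\sum_{k\ge0}(1-\bar W/K)^k .
$$

The $k$th power is the average of $\prod_{l\le k}(1-W^{\sigma^l}/K)$ over $k$ independent labelings. Each such product takes values in $[0,(1-K^{-2})^k]$ and is constant on each of at most $K^{2k}$ rectangles. The $k$th term therefore contributes at most

$$
CdN\min\{K^{2k}Q^{-1/3},\ (1-K^{-2})^k\}.
$$

Use the first bound for $k\le\ln Q/(12\ln K)$ and the second for larger $k$. ∎

For $\beta$ small and $d_0$ large, the bounds in Lemma 5 are at most $\varepsilon N/2$.

### B. The refined model

For $s\ge0$, define on pairs of fine labels

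$$
\delta=\frac{sJ}{\sqrt W},\qquad V=W(1+\delta),\qquad\text{and put}\quad u=\frac{ds^2}4 .
$$

We consider only $u\le2\ln Q$, so $|\delta|=O(\sqrt\alpha)$ is as small as we wish. Note that $W\delta^2=s^2$.

Let $\mathbb P'$ be the law under which $x\sim\omega$ and $A\sim\mathbb P_{V^x}$. Define

$$
\mu_A(x)=\frac{\omega(x)Z_{W^x}}Z,\qquad
\Lambda_x=\frac{Z_{V^x}}{Z_{W^x}},\qquad
T_x=\mu_A(x)\Lambda_x=\frac{\omega(x)Z_{V^x}}Z .
$$

Here $\mu_A$ is the posterior of the fine labels in the *unmodulated* model. Under $\mu_A$, given the coarse labels, the fine labels are independent, and each is uniform on at least $Q/K$ values. For every $g\ge0$,

$$
\mathbb E\sum_xT_x\,g(x,A)=\mathbb E'g(x,A). \tag{S3}
$$

Our aim is to show that under $\mathbb P$ some $T_x$ is not too small. From (S1) we have, for every nonnegative $R$,

$$
\mathbb E'\big[Z_R/Z_{W^x}\,\big|\,x\big]=\exp[\![\delta^x(R-W^x)]\!]. \tag{S4}
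$$

**Lemma 6.** *There is a value of $s$ with $|u/\ln Q-1|\le t/2$ for which $|\ln T_x|\le\varepsilon N$ with $\mathbb P'$-probability tending to one.*

*Proof.* First,

$$
\mathbb E'[\ln\Lambda_x\mid x]=[\![W^x\{(1+\delta^x)\ln(1+\delta^x)-\delta^x\}]\!]=Nu\,(1+O(\sqrt\alpha)).
$$

Next, $\mu_A(x)\le(K/Q)^N$. For balanced $x$, Eq. (S4) and Lemma 5 give $\mathbb E'[Z/Z_{W^x}\mid x]\le e^{\varepsilon N}$. By Jensen's inequality,

$$
\mathbb E'[\ln\mu_A(x)\mid x]\ge-N\ln(2Q)-\varepsilon N .
$$

For unbalanced $x$ this conditional mean is $O(dN)$, and such $x$ contribute $o(1)$ in total. Hence

$$
\frac1N\mathbb E'\ln T_x=u\,(1+O(\sqrt\alpha))-\ln Q+O(1).
$$

The left side is continuous in $s$, negative at $u=0$ and positive at $u=2\ln Q$. Choose $s$ at which it vanishes. The bound on $u$ follows for $\alpha$ small and $d_0$ large.

Finally, Lemma 1 applies to $\ln T_x=\ln\omega(x)+\ln Z_{V^x}-\ln Z$. For the middle term, the conditional mean is $[\![V^x\ln V^x-V^x+1]\!]$, which changes by $O(d)$ with one label. ∎

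We fix this $s$. Call a balanced labeling $y$ *near* $x$ if $|I(x,y)|\ge m_0N$, and *far* from $x$ otherwise.

### C. Near labelings

**Lemma 7.** *Uniformly over balanced $x$, with $\mathbb P'(\cdot\mid x)$-probability tending to one,*

$$
\sum_{y\text{ near }x}T_y\le e^{4\varepsilon N}T_x .
$$

*Proof.* Let $S$ be a set of at most $(1-m_0)N$ nodes. The ratio $\Lambda_x$ is a product over ordered pairs. Let $\Lambda^S$ be the product over the pairs with an endpoint in $S$. There are at least $(1+m_0)N|S|$ such pairs. We have

$$
(1+\delta)^{1-t}-1-(1-t)\delta=-\tfrac12t(1-t)\delta^2(1+O(\sqrt\alpha)).
$$

So (S1) and Lemma 6 give

$$
\mathbb E'[(\Lambda^S)^{-t}\mid x]\le Q^{-t(1-t)^2(1+m_0)|S|}\le Q^{-t(1+3m_0/4)|S|}.
$$

By Markov's inequality and a union bound,

$$
\Lambda^S\ge e^{-\varepsilon N}Q^{(1+m_0/2)|S|}\qquad\text{for all such }S, \tag{S5}
$$

except with probability at most $e^{-t\varepsilon N}(1+Q^{-tm_0/4})^N$. This tends to zero for $\beta$ small.

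Now let $y$ be near $x$, and let $S$ be the complement of $I(x,y)$. Let $R$ equal $W^x$ on $I\times I$ and $V^y$ elsewhere, and put $U_y=Z_R/Z_{W^x}$. The factors on $I\times I$ cancel in $T_y/T_x$, so

$$
\frac{T_y}{T_x}=\frac{\omega(y)}{\omega(x)}\,\frac{U_y}{\Lambda^S}.
$$

The matrix $\delta^x(R-W^x)$ is negligible. By (S4), $\mathbb E'[U_y\mid x]\le e^{\varepsilon N}$. For a given $S$, the ratios $\omega(y)/\omega(x)$ sum to at most $(2Q)^{|S|}$. Consequently

$$
\mathbb E'\Big[\mathbf 1_{\text{(S5)}}\sum_{y\text{ near }x}\frac{T_y}{T_x}\,\Big|\,x\Big]
\le e^{2\varepsilon N}\big(1+2Q^{-m_0/2}\big)^N\le e^{3\varepsilon N}.
$$

Markov's inequality completes the proof. ∎

### D. Far labelings

**Lemma 8.** *For balanced $x$, we have $\mathbb E'\big[\sum_{y\text{ far from }x}T_y\,\big|\,x\big]\le e^{3\varepsilon N}$.*

*Proof.* Fix a balanced $y$ with $|I|=mN$ and $m<m_0$. By (S1),

$$
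\mathbb E'[T_y\mid x]=e^{[\![\delta^y(V^x-W^y)]\!]}\;\mathbb E_R\,\mu_A(y),\qquad R=W^x(1+\delta^x)(1+\delta^y).
$$

On $I\times I$ we have $W^x\delta^x\delta^y=s^2$. Therefore each of the matrices $\delta^y(V^x-W^y)$ and $R-W^x$ equals $s^2\mathbf 1_{I\times I}$ plus a negligible matrix. Since $[\![s^2\mathbf 1_{I\times I}]\!]=2um^2N$, the prefactor is at most $\exp(\varepsilon N+2um^2N)$.

We next remove the modulation from the expectation. Adding the edge $(i,j)$ multiplies $\mu_A(y)$ by $W^y_{ij}/\bar W_{ij}$, where $\bar W=\bar W(A)$ is the posterior mean of $W^\sigma$. Let $R_\theta=W^x+\theta(R-W^x)$ for $0\le\theta\le1$. Differentiating in the Poisson means gives

$$
\frac{d}{d\theta}\mathbb E_{R_\theta}\mu_A(y)
=\mathbb E_{R_\theta}\Big[\mu_A(y)\,[\![(R-W^x)(W^y/\bar W-1)]\!]\Big].
$$

Lemma 5 applies for every $A$, and $W^y/\bar W\le K^2$. So the double bracket is always at most $\varepsilon N+2K^2um^2N$. Integrating over $\theta$,

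$$
\mathbb E'[T_y\mid x]\le e^{2\varepsilon N+4K^2um^2N}\,\mathbb E_{W^x}\mu_A(y)
\le e^{2\varepsilon N}Q^{|I|/2}\,\mathbb E_{W^x}\mu_A(y).
$$

The last step uses $4K^2m_0u\le\frac12\ln Q$.

Under $\mu_A$, given the coarse labels of $y$, the events $y_i=x_i$ are independent and have probability at most $K/Q$. Hence, for every $A$,

$$
\sum_y\mu_A(y)\,Q^{|I(x,y)|/2}\le(1+KQ^{-1/2})^N\le e^{\varepsilon N}.
$$

Summing over $y$ proves the lemma. ∎

### E. Proof of Proposition 3 and Theorem 1

Let $\mathcal A$ be the set of pairs $(x,A)$ such that $x$ is balanced, $|\ln T_x|\le\varepsilon N$, and the inequality of Lemma 7 holds. Put $\Xi=\sum_xT_x\mathbf 1_{\mathcal A}(x,A)$. By (S3) and Lemmas 6–8,

$$
\mathbb E\,\Xi=\mathbb P'(\mathcal A)\ge\tfrac12,\qquad
\mathbb E\,\Xi^2=\mathbb E'[\mathbf 1_{\mathcal A}\Xi]\le e^{5\varepsilon N}+e^{3\varepsilon N}.
$$

Let $F=\max_x\ln T_x$, the maximum being over all of $X^N$. The Cauchy–Schwarz inequality gives

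$$
\mathbb P(F\ge-\varepsilon N)\ge\mathbb P(\Xi>0)\ge e^{-6\varepsilon N}.
$$

Adding an edge changes $F$ by $O(1)$. By Lemma 1, for a large enough $C$, a deviation of $F$ from its mean by $Cd\sqrt\varepsilon N$ has probability less than $e^{-6\varepsilon N}$. This forces $\mathbb EF\ge-\varepsilon N-Cd\sqrt\varepsilon N$. Using the same deviation bound again, $F\ge-3Cd\sqrt\varepsilon N$ overwhelmingly.

Let $b$ be the partition defined by a maximizing $x$. It has at most $Q+K$ blocks, and

$$
\ln Z_{R(b,e)}\ge\ln Z_{V^x}=\ln Z+F-\ln\omega(x)\ge\ln Z+F+N\ln Q .
$$

By (L3),

$$
\Gamma(b)\ge\ln Z+F-NK/Q-10(Q+K)^2\ln N\ge\ln Z-Ne^{-cd},
$$

where we used $e^{\alpha d}\le Q\le2N^{1/10}$. This proves Proposition 3. Together with Lemma 2 and (S2), it proves Theorem 1. ∎

## III. CORRELATION WITH THE PLANTED PARTITION

We prove Theorem 2. Assume (5), and let $\hat b$ be a minimizer of $\Sigma$ with $\hat B$ blocks. Lemma 2 and Proposition 3 give $\ln\hat B!\le N$, so $\hat B=O(N/\ln N)$. Proposition 3 and (S2) give, overwhelmingly,

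$$
\Gamma(\hat b)\ge\kappa\gamma N/2 . \tag{S6}
$$

We now bound $\Gamma(b)$ in terms of $\nu(b)$. By (S1), for fixed $b$ and $e$,

$$
\mathbb E[Z_{R(b,e)}\mid\sigma]=e^{\chi(b,e)},\qquad \chi(b,e)=\lambda[\![M^\sigma(R(b,e)-1)]\!].
$$

Apply Markov's inequality to $\sum_{b,e}e^{-\mathcal L-\chi}Z_{R(b,e)}$, as in Lemma 2. Overwhelmingly, every $b$ with its actual edge counts $e$ satisfies $\Gamma(b)\le\chi(b,e)+2\sqrt N$.

Put $v_i=p_{b_i}-\pi$, so that $\sum_i\|v_i\|_1=\nu(b)N$. Let $\bar M$ be obtained by averaging $M^\sigma$ over the rectangles of $b$. Since $M\pi=0$, we have $\bar M_{ij}=v_i^{\mathsf T}Mv_j$. The matrix $R(b,e)$ is constant on these rectangles and reproduces their edge counts. Hence

$$
\chi=\lambda\sum_{ij}\Big(A_{ij}-\frac d{2N}\Big)\bar M_{ij}
=\lambda\sum_{ij}\tilde A_{ij}\bar M_{ij}+\lambda^2[\![M^\sigma\bar M]\!],
$$

where $\tilde A=A-\mathbb E[A\mid\sigma]$. The last term is at most $\gamma N\nu^2/2\le\gamma N\nu$.

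For the other term, use Bernstein's inequality for Poisson variables and a union bound over the $4^N$ pairs of node sets $S,S'$. Overwhelmingly, all of them satisfy

$$
\Big|\sum_{S\times S'}\tilde A_{ij}\Big|\le C\big(\sqrt{d|S||S'|}+N\big).
$$

Integrate over level sets and use the concavity of the square root. For all $f,g\in[-1,1]^N$ this gives

$$
|f^{\mathsf T}\tilde Ag|\le C\big(\sqrt{d\|f\|_1\|g\|_1}+N\big).
$$

Apply this to the at most $K^2$ pairs of coordinates of $v$. Since $\lambda\sqrt d=\sqrt\gamma\le\gamma$ and $\gamma\ge1$, we get

$$
\Gamma(b)\le C\gamma N\,(\nu(b)+\lambda)+2\sqrt N\qquad\text{for all }b.
$$

For $\lambda_0$ small, comparison with (S6) yields $\nu(\hat b)\ge\nu_0:=\kappa/(4C)$. ∎

We record one consequence. The vectors $v_i$ average to the empirical law of $\sigma$ minus $\pi$, which is overwhelmingly $o(1)$. If the largest block holds a fraction $w_{\max}$ of the nodes, it follows that $\nu\le4(1-w_{\max})+o(1)$. Thus every minimizer has

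$$
w_{\max}\le1-\rho,\qquad\rho:=\nu_0/5 . \tag{S7}
$$

## IV. PARTITIONS WITH FEW BLOCKS

A code that transmits only the best partition uses a fraction of the available probability. That fraction is the probability of exact recovery in the fitted model. We show that it is small when the fitted model has few blocks.

**Lemma 9.** *Let $C_1=4+96/\rho$, fix $0<\tau<1/(8C_1)$, and let $d_0$ be large. Let $w_r=n_r/N$ be block proportions and $R$ a symmetric nonnegative $B\times B$ matrix such that*

$$
B\le e^{\tau d},\qquad w_{\max}\le1-\rho,\qquad\sum_{rs}w_rw_s(\sqrt{R_{rs}}-1)^2\le6\tau . \tag{S8}
$$

*Let $\Theta=\max_b\big(Z_{R^b}\prod_iw_{b_i}\big)$, the maximum being over partitions with block sizes $n_r$. Then*

$$
\mathbb E_1\Theta\le\exp\big(-Ne^{-C_1\tau d}\big).
$$

*Proof.* Let $b^*(A)$ attain the maximum. Draw $b\sim w^{\otimes N}$ and $A\sim\mathbb P_{R^b}$. Then $\mathbb E_1\Theta=\Pr(b^*(A)=b)$. We bound this success probability by giving the estimator extra information.

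*Two similar blocks.* Put $\Delta_r=\sum_sw_s(\sqrt{R_{rs}}-1)^2$. The blocks with $\Delta_r\le24\tau/\rho$ and $w_r\ge\rho/(4B)$ have total weight at least $1-\rho/2>w_{\max}$. So there are at least two of them, which we call $1$ and $2$. They satisfy

$$
\sum_sw_s(\sqrt{R_{1s}}-\sqrt{R_{2s}})^2\le96\tau/\rho .
$$

Since $\Delta_1,\Delta_2\le1$, the entries $R_{11},R_{12},R_{22}$ are at most $R_*:=16B/\rho$.

*The extra information.* Put $n=\lfloor N/(10dR_*)\rfloor\le n_1$. Let $U$ be the first $n$ nodes whose label is $1$ or $2$. Reveal $U$ and all labels outside it. If $U$ does not exist, or if some label $s$ occurs more than $n_s$ times outside $U$, then $b^*\ne b$. We may therefore exclude these cases. The labels in $U$ remain independent, and each takes either value with probability at least $\rho/(4B)$.

Generate the edges inside $U$ by thinning a Poisson multigraph $H$ that is independent of the labels and has mean $dR_*/2N$ on each ordered pair. Its number of edges $|H|$ is Poisson with mean at most $n/20$. Reveal $H$ and the labels of all nodes that it touches.

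*Independent tests.* At least $n-2|H|$ labels remain hidden. The only further information about each of them lies in its edges to the complement of $U$, and these observations are independent between nodes. The two possible laws of one node's observation have Bhattacharyya coefficient

$$
\exp\Big[-\frac d{2N}\sum_{j\notin U}(\sqrt{R_{1b_j}}-\sqrt{R_{2b_j}})^2\Big]\ge e^{-48\tau d/\rho}.
$$

By the Cauchy–Schwarz inequality, the error probability of a binary test is at least the product of the two prior probabilities times the square of this coefficient. So each hidden label has Bayes error at least

$$
p=(\rho/4B)^2e^{-96\tau d/\rho}.
$$

By independence, the probability of guessing all of them is at most

$$
\mathbb E\,e^{-p(n-2|H|)}\le\exp\Big[-pn+\frac n{20}(e^{2p}-1)\Big]\le e^{-pn/2}.
$$

Finally, $pn/2\ge Ne^{-C_1\tau d}$ for $d_0$ large. ∎

*Proof of Theorem 3.* Let $c_1$ be the exponent in Proposition 3. Choose $\tau$ as in Lemma 9 with $C_1\tau<c_1/2$. Then decrease $\lambda_0$ so that $\lambda_0^2\le\tau$. We work on the overwhelming events established above.

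Suppose that a minimizer $\hat b$ has $B\le e^{\tau d}$ blocks. Let $w$ be its block proportions, and let $R_{rs}=Ne_{rs}/(dn_rn_s)$. We first check (S8). By convexity of the divergence,

$$
\mathbb E\ln Z\le\mathbb E[\![W^\sigma\ln W^\sigma-W^\sigma+1]\!]\le\gamma N/2 .
$$

Lemmas 1 and 2, together with (L3), now give

$$
\frac{dN}2\sum_{rs}w_rw_s(R_{rs}\ln R_{rs}-R_{rs}+1)
=\Gamma(\hat b)+\mathcal L\le N(\gamma+\tau d+1)\le3\tau dN .
$$

Since $(\sqrt z-1)^2\le z\ln z-z+1$, this and (S7) establish (S8).

There are at most $\exp(CN^{2\tau}\ln N)$ choices of $(B,n_r,e_{rs})$ with $B\le e^{\tau d}$ and $E\le N^2$. For each choice satisfying (S8), Lemma 9 bounds $\mathbb E[\Theta/Z]=\mathbb E_1\Theta$. Note that $Ne^{-C_1\tau d}\ge N^{7/8}$. By Markov's inequality and a union bound, overwhelmingly all these choices satisfy

$$
\ln\Theta\le\ln Z-\tfrac12Ne^{-C_1\tau d}.
$$

By (L1) and (L2), $e^{-\mathcal L}N!/\prod_rn_r!\le N$. The usual lower bound on a multinomial coefficient then gives $e^{-\mathcal L}\le(N+1)^{B+1}\prod_iw_{\hat b_i}$. Therefore

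$$
\Gamma(\hat b)\le\ln\Theta+(B+1)\ln(N+1)\le\ln Z-\tfrac14Ne^{-C_1\tau d}.
$$

For $d_0$ large this contradicts Proposition 3. Hence every minimizer has more than $e^{\tau d}$ blocks. ∎

## V. TWO EQUAL BLOCKS

We use the theorem of Deshpande, Abbe and Montanari [21]. In our range $d\le\ln N$ it states that, if $d\to\infty$ and $d\lambda^2\to\gamma$, the mutual information between labels and graph satisfies

$$
I(\sigma;G)/N\to\gamma/4-\Phi(\gamma),
$$

and that $\Phi(\gamma)>0$ exactly when $\gamma>1$.

The chain rule for the divergence gives

$$
D+I(\sigma;G)=(1+o(1))\frac{dN}4\big[(1+\lambda)\ln(1+\lambda)+(1-\lambda)\ln(1-\lambda)\big].
$$

The bracket is $\lambda^2+O(\lambda^4)$, and it is at least $\lambda^2$. Thus $D/N\to\Phi(\gamma)$, and part (a) of Corollary 4 follows from Theorem 1.

For part (b) we verify that $D\ge\kappa\gamma N$, with $\kappa$ depending only on $\gamma_0$. If $\gamma\ge4$, the bound $I(\sigma;G)\le N\ln2$ gives $D\ge\gamma N/20$. If no $\kappa$ and $d_0$ worked for $\gamma\in[\gamma_0,4]$, there would be a sequence with $d\to\infty$, $\gamma\to\gamma_*>1$ and $D/N\to0$. This contradicts $\Phi(\gamma_*)>0$. So (5) holds, and Theorems 2 and 3 apply. ∎
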